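# Recovering the Latent Tree of a Single Sentence at the Class Transition of Masking Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Forward-backward experiments with diffusion models have been proposed as a probe of hierarchical structure. We ask whether they can reconstruct that structure. Given one sentence from an unknown grammar, how many times must it be masked and resampled before its latent tree can be read off? We answer this for the Random Hierarchy Model with an exact denoiser. The vocabulary size tends to infinity at each fixed length $d$, and the number of rules per symbol lies just below a rational power of it. In this limit, independent samples reveal nothing about the tree. At the noise level of the class transition, however, $\Theta(\log d)$ trajectories are necessary and sufficient. At any other fixed noise level, at least $\exp(\Omega(d^{\kappa}))$ are needed, for some $\kappa>0$. Near the transition, $O(\log d)$ trajectories recover every constituent up to the correlation length. For Reed–Solomon production rules, the logarithmic upper bound already holds with a vocabulary of constant size.

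## 1 Introduction

Text and images are often modeled as the leaves of a tree of latent variables. A diffusion model that generates such data must take this tree into account, but it never displays it.

Sclocchi, Favero, Levi and Wyart (2025b) proposed to detect the hierarchy with *forward-backward experiments*, in which a datum is partly corrupted and then regenerated. In a mean-field treatment of the Random Hierarchy Model (RHM), they found that token changes are correlated over a length that diverges at the noise level where the class is lost. They also measured susceptibility peaks for masking diffusion on the RHM, for text and for images. These observables are averages over positions and data, and they do not say which tokens of a given sentence belong together.

In this work, we ask whether the same experiment determines the tree of one sentence, and at what cost. We require the cost to stay bounded as the vocabulary grows, which rules out learning the grammar from the outputs. Our results assume an exact denoiser and, except for the last one, the large-vocabulary regime of Section 2.3.

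- We determine which tokens change. They are a deterministic function of the mask, given by a scalar recursion on the tree.
- We prove that the class transition is sharp, and that the correlation length lies between two diverging power laws.
- We recover the whole tree from $O(\log d)$ trajectories at the transition, which is optimal. At every other fixed noise level, any method needs stretched-exponentially many.
- For Reed–Solomon rules, we prove the upper bound at constant vocabulary size.

In this regime the transition therefore has an operational meaning: it is the only noise level at which the probe is efficient.

**Organization of the manuscript.** Section 2 defines the model and the recovery problem. Section 3 describes the token changes and the transition. Section 4 contains the main result and its proof. The supporting statements are proved in the appendices.

## 2 Background

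### 2.1 Masking diffusion

Let $x_0$ be a sentence of $d$ tokens, and let $t\in[0,1]$ be the inversion time. The forward process hides a set $M$, the *mask*, which contains each position independently with probability $t$ (Austin et al., 2021). The exact backward process draws $\hat x$ from the data distribution conditioned on the tokens outside $M$. We call the pair $(M,\hat x)$ a *trajectory*.

### 2.2 The Random Hierarchy Model (RHM)

The RHM (Cagnetta et al., 2024) lives on the complete $s$-ary tree of depth $L$, with $s\ge2$. Its $d=s^L$ leaves form level $0$ and its root $o$ forms level $L$. We write $I$ for the number of internal nodes. Every node carries a symbol in $[v]$.

Independently for each level $\ell\ge1$, the production rules are given by a uniformly random injection $[v]\times[m]\to[v]^s$. The root symbol, or *class*, is uniform. Each internal node picks one of the $m$ rules of its symbol uniformly, and this rule gives the symbols of its children. Every sentence has exactly one derivation, so the $vm^I$ sentences are equally likely.

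To hide the tree, we assign the leaves to the positions $[d]$ by an unknown, uniformly random bijection. A *constituent* is the set of positions below a node, and the *latent tree* $\mathcal T$ is the family of all constituents.

### 2.3 The recovery problem

Fix a rational $\alpha\in(0,s-1)$ with reduced denominator $q$, and put $\delta=s-1-\alpha$. For each $L$, we let $v\to\infty$ with

$$m=v^{\alpha-\varepsilon},\qquad \varepsilon\to0,\qquad v^{\varepsilon}\to\infty. \tag{1}$$

An example is $m=\lfloor v^\alpha/\log v\rfloor$. A fraction $v^{-\delta-\varepsilon}$ of all $s$-tuples is then grammatical. The factor $v^{-\varepsilon}$ removes borderline cases in which a node has a number of alternative symbols of order one. Throughout, $c$ and $C$ are positive constants depending only on $s$ and $\alpha$.

An observer sees one sentence $x_0$ and $N$ independent trajectories started from it, including all masks and all token values. The observer knows the parameters but not the rules.

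**Definition 1 (Probing complexity).** $N^*(t,d)$ is the least $N$ for which some estimator $\hat{\mathcal T}$ satisfies $\liminf_{v\to\infty}\mathbb P(\hat{\mathcal T}=\mathcal T)\ge2/3$.

## 3 The Mask Determines Which Tokens Change

Suppose that each child $w$ of a node has about $v^{a_w}$ symbols compatible with the unmasked tokens below it. Then about $v^{\sum_w a_w-\delta}$ rules should be compatible as well. This suggests the following definitions.

**Definition 2 (Ambiguity).** Given $M$, set $a_i=\mathbf 1\{i\in M\}$ at the leaves. At an internal node $u$, set

$$z_u=\sum_{w\text{ child of }u}a_w-\delta,\qquad a_u=\min\{1,\max\{0,z_u\}\}. \tag{2}$$

The node is *frozen* if $z_u\le0$, *open* if $0<z_u\le1$, and *saturated* if $z_u>1$.

**Definition 3 (Released tokens).** A masked token is *released* if its lowest non-open ancestor is saturated, or if all its ancestors are open. We write $\Delta(M)$ for the set of released tokens.

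**Theorem 1 (Token changes).** *Fix $L$ and let $v\to\infty$ as in (1).*

1. *For every mask $M$, with probability tending to one, the tokens that change are exactly $\Delta(M)$, and the class changes if and only if $a_o>0$.*
2. *For fixed $N$, the joint law of $\mathcal T$ and the observations is within $o(1)$ in total variation of the following ideal experiment. Trajectory $n$ changes exactly $\Delta(M_n)$, and the tokens of $x_0$ and all new tokens are drawn uniformly without replacement from $[v]$.*

The proof is in Appendix A. By part 2, the only informative data are the pairs $(M_n,\Delta(M_n))$. At $t=1$, where trajectories are independent samples, both sets equal $[d]$ and nothing is learned.

### 3.1 Class transition and correlation length

Let $a_\ell$ denote the ambiguity of a node of level $\ell$ under a random mask. Put

$$p_\ell=\mathbb P(a_\ell>0),\qquad \bar p_\ell=\mathbb P(a_\ell<1).$$

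By Theorem 1, $p_L$ is the limiting probability that the class changes. We also set

$$k=\lceil1/\min(\alpha,\delta)\rceil,\qquad \eta=s^{-2k}/e,\qquad \kappa=\frac{\log2}{k\log s}.$$

Following Sclocchi et al. (2025b), we define the correlation length through the number of levels needed to approach a trivial fixed point.

**Definition 4 (Correlation length).** Let $\ell(t)$ be the first $\ell\ge0$ with $\min(p_\ell,\bar p_\ell)<\eta$, or $\infty$ if there is none. Put $\xi(t)=s^{\ell(t)}$. The levels $\ell<\ell(t)$ are called *critical*.

**Theorem 2 (Sharp transition).** *There is a unique $t^*\in(0,1)$ with $\xi(t^*)=\infty$. As $L\to\infty$, $p_L\to0$ for $t<t^*$ and $p_L\to1$ for $t>t^*$. For $t\ne t^*$,*

$$c\,|t-t^*|^{-2}\le\xi(t)\le C\,|t-t^*|^{-C}, \tag{3}$$

$$\min(p_\ell,\bar p_\ell)\le\exp\!\big(-\tfrac12(s^\ell/\xi(t))^{\kappa}\big)\quad\text{for }\ell\ge\ell(t). \tag{4}$$

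The proof is in Appendix B. For integer $\alpha$, the recursion becomes $p_{\ell+1}=F(p_\ell)$ with $F(p)=\mathbb P(\mathrm{Bin}(s,p)>\delta)$. For example, $s=3$ and $\alpha=1$ give $F(p)=3p^2-2p^3$. Then $t^*=1/2$ and $\xi\asymp|t-t^*|^{-\nu}$, with $\nu=\log3/\log(3/2)\approx2.71$.

## 4 Few Trajectories Reveal the Tree Only at the Transition

**Main result (Cost of recovering the tree).** *Consider the RHM with exact denoising, in the limit (1) with $\alpha$ rational. Let $L\ge L_0(s,\alpha)$ and $t\in[0,1]$.*

*(a) A polynomial-time algorithm recovers all constituents of at most $\xi(t)$ tokens from $\lceil C\log d\rceil$ trajectories, with limiting probability at least $1-1/d$.*

*(b) Recovering the whole tree requires*

$$N^*(t,d)\ge\max\Big\{\log_2d-C,\ \ c\exp\!\big(c\,(d/\xi(t))^{\kappa}\big)\Big\}.$$

*In particular, $N^*(t^*,d)=\Theta(\log d)$, while $\log N^*(t,d)=\Omega(d^\kappa)$ for each fixed $t\ne t^*$.*

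By (3), it is enough to tune $t$ to within $c/\sqrt d$ of $t^*$. By Theorem 1, it suffices to prove both parts for the ideal experiment.

### 4.1 Single tokens report on deep latent variables

**Definition 5 (Witness).** A masked token is a *witness* of an ancestor $u$ if all its ancestors up to and including $u$ are open. It is also its own witness. A node is *visible* if it has a witness.

The fate of every other token below $u$ is settled inside the subtree of $u$. The fate of a witness is settled by the nodes above $u$. Once the subtree of $u$ is known, its witnesses can be computed from the mask.

Witnesses are rare. At a critical level, a constituent of $r$ tokens has at most $C\sqrt r$ of them on average (Appendix C.2). The key fact is that their existence nevertheless has a probability that does not decay with the level.

**Proposition 3 (Witnesses persist).** *There are constants $c_0,c_1>0$ and $n_0$, depending only on $s$ and $\alpha$, with the following properties. At every critical level $\ell$,*

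$$\mathbb P(a_\ell=0)\ge c_0,\qquad\mathbb P(a_\ell=1)\ge c_0. \tag{5}$$

*If also $\ell\ge n_0$, then for every node $u$ of level $\ell$ and every $b\in\Lambda=\{1/q,2/q,\dots,1\}$,*

$$\mathbb P(u\text{ is visible and }a_u=b)\ge c_1. \tag{6}$$

*For integer $\alpha$, one can take $n_0=0$.*

The two bounds are proved in Appendices B.2 and C.2.

**Proof of (a).** We may assume $\ell(t)\ge1$, and we build the tree upward. The lowest $n_0$ levels are recovered by a test on masks of bounded size, given in Appendix C.3.

Suppose the tree is known up to a critical level $\ell\ge n_0$. In each trajectory, select the witness of smallest position for each visible node of level $\ell$. Two nodes *disagree* in that trajectory if both are visible and exactly one of the two selected witnesses changed. Declare two nodes siblings if they never disagree.

True siblings never disagree, because their witnesses have the same lowest non-open ancestor, or both have none.

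Now let $u$ and $w$ have different parents, and consider two events.

- The node $u$ is visible, $a_u=1/q$, and all its siblings have ambiguity $0$. Its parent is then frozen, since $1/q\le\delta$.
- The node $w$ is visible, $a_w=1$, and all its siblings have ambiguity $1$. Its parent is then saturated.

The events are independent, and together they force a disagreement. Thus $u$ and $w$ disagree with probability at least $\gamma=c_1^2c_0^{2s-2}$ in each trajectory. A union bound over the pairs of equal level in the true tree bounds the failure probability by $d^2(1-\gamma)^N$. This is at most $1/(2d)$ for $N\ge C\log d$. ∎

### 4.2 Away from the transition, the upper levels are screened

**Proof of (b).** There are $d!/(s!)^I$ equally likely trees. The masks are independent of $\mathcal T$, and given the masks, the change sets take at most $2^{Nd}$ values. The success probability is therefore at most $2^{Nd}(s!)^I/d!$. This gives the first bound.

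For the second bound, reveal to the estimator all levels up to $L-2$. The $s^2$ nodes of that level can be grouped into families in at least three equally likely ways. If none of these nodes is open in any trajectory, the change sets do not depend on the grouping.

An open node has a child with $a>0$ and a child with $a<1$. Hence the success probability is at most

$$\tfrac13+Ns^3\min(p_{L-3},\bar p_{L-3}).$$

If $L-3\ge\ell(t)$, the bound follows from (4). Otherwise $d/\xi(t)\le s^2$, and the bound is trivial for small $c$. ∎

### 4.3 A constant vocabulary suffices for algebraic rules

Let $\alpha\in\{1,\dots,s-2\}$, let $v>s$ be a prime power, and fix distinct $e_0,\dots,e_s\in\mathbb F_v$. At every level, use the *Reed–Solomon rules*

$$f(e_0)\to\big(f(e_1),\dots,f(e_s)\big),\qquad f\in\mathbb F_v[X],\quad\deg f\le\alpha,$$

so that $m=v^\alpha$. Rename the token symbols by a secret, uniformly random permutation.

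**Proposition 4.** *For these rules, part (a) holds for every $v\ge v_0(s)$ and every $L$, with $C$ independent of $v$. For $L\ge3$, recovering the whole tree with probability $2/3$ requires*

$$N\ge c\min\big\{\exp\!\big(c(d/\xi(t))^\kappa\big),\ \sqrt v/d\big\}.$$

The proof is in Appendix D.

## 5 Related Work

**Forward-backward experiments.** The class transition of the RHM was identified by Sclocchi et al. (2025a), and its correlation length by Sclocchi et al. (2025b). Kang et al. (2026) iterate the experiment and study the ergodicity of the resulting chain. These works combine mean-field or branching estimates with numerics, and they do not reconstruct the tree.

**Learning hierarchical grammars.** Ren et al. (2026) prove that the RHM can be learned by layerwise training. Korchinski et al. (2026) recover its non-root latent symbols from $\tilde O(vm^3)$ sentences, for a known tree and under balance and separation assumptions. Parley et al. (2026) infer the rules of a variant with varying trees. These methods learn the rules, so their sample sizes grow with $v$. We assume access to a denoiser and recover only the tree.

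**Probing with masks.** Wu et al. (2020) extract parse trees from masked language models empirically. Kawata et al. (2026) use designed queries to a conditional oracle to sample efficiently when the visible tokens form an unknown forest. In our setting the internal nodes are unobserved, the masks are random, and only samples are seen.

**Phylogenetic reconstruction.** Building a tree level by level from estimated ancestral states is a strategy of Mossel (2004) and Daskalakis et al. (2011). Mossel and Steel (2004) treat an infinite alphabet. In those problems, logarithmically many samples suffice throughout one phase, and polynomially many are needed in the other. Here the efficient phase is a single point, and the cost on both sides is at least stretched-exponential.

**Recursions on trees.** Without its upper cap, (2) is the recursion of Derrida and Retaux (2014). For integer $\alpha$, it describes erasure decoding of concatenated codes (Forney, 1966). Inequality (10) below is a multivalued version of the slope inequality of Moore and Shannon (1956), proved with the decomposition of Efron and Stein (1981). The lower bound in (3) follows the argument of Chayes et al. (1986).

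## 6 Discussion and Conclusion

In the large-vocabulary RHM, forward-backward experiments parse a sentence without knowledge of its grammar. Constituents up to the correlation length cost logarithmically many trajectories, while the whole tree becomes stretched-exponentially expensive once $d$ exceeds that length. The information about deep levels is carried by a vanishing fraction of the tokens, which can be located from the mask.

Two limitations remain. For random rules we take $v\to\infty$ first, and we make no claim at the vocabulary sizes used in simulations. Our proof of (6) also uses the rationality of $\alpha$, and we do not know whether part (a) holds for irrational exponents. Irregular trees and learned denoisers are natural next cases.

## References

- Austin, Johnson, Ho, Tarlow, van den Berg (2021). Structured denoising diffusion models in discrete state-spaces. *NeurIPS*.
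- Cagnetta, Petrini, Tomasini, Favero, Wyart (2024). How deep neural networks learn compositional data: the Random Hierarchy Model. *Phys. Rev. X*.
- Chayes, Chayes, Fisher, Spencer (1986). Finite-size scaling and correlation lengths for disordered systems. *Phys. Rev. Lett.*
- Daskalakis, Mossel, Roch (2011). Evolutionary trees and the Ising model on the Bethe lattice: a proof of Steel's conjecture. *Probab. Theory Relat. Fields*.
- Derrida, Retaux (2014). The depinning transition in presence of disorder: a toy model. *J. Stat. Phys.*
- Efron, Stein (1981). The jackknife estimate of variance. *Ann. Statist.*
- Forney (1966). *Concatenated Codes*. MIT Press.
- Kang, Levi, Wegner, Korchinski, Wyart (2026). Sampling data with chains of forward-backward diffusion steps. arXiv:2605.27006.
- Kawata, Hayakawa, Suzuki (2026). Counterfactual probing for parallel unmasking with hidden forest structure. arXiv:2609.37841.
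- Korchinski, Favero, Wyart (2026). Learn from your own latents and not from tokens: a sample-complexity theory. arXiv:2605.27734.
- Moore, Shannon (1956). Reliable circuits using less reliable relays. *J. Franklin Inst.*
- Mossel (2004). Phase transitions in phylogeny. *Trans. Amer. Math. Soc.*
- Mossel, Steel (2004). A phase transition for a random cluster model on phylogenetic trees. *Math. Biosci.*
- Parley, Cagnetta, Wyart (2026). Deep networks learn to parse uniform-depth context-free languages from local statistics. arXiv:2602.06065.
- Ren, Dandi, Krzakala, Lee (2026). Provable learning of Random Hierarchy Models and hierarchical shallow-to-deep chaining. arXiv:2601.19756.
- Sclocchi, Favero, Wyart (2025a). A phase transition in diffusion models reveals the hierarchical nature of data. *PNAS*. arXiv:2402.16991.
- Sclocchi, Favero, Levi, Wyart (2025b). Probing the latent hierarchical structure of data via diffusion models. *ICLR*. arXiv:2410.13770.
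- Wu, Chen, Kao, Liu (2020). Perturbed masking: parameter-free probing for analyzing and interpreting BERT. *ACL*.

## Appendix A. The Large-Vocabulary Limit

We prove Theorem 1. Fix $L$, the assignment of leaves to positions, and $M$. We write $X=O_P(y)$ if $X/y$ is tight as $v\to\infty$, and "w.h.p." for "with probability tending to one".

Run (2) with $\tilde\delta=\delta+\varepsilon$ in place of $\delta$, and mark the results with a tilde. Then $\tilde z_u\le z_u-\varepsilon$ and $\tilde z_u\to z_u$. Hence, for some fixed $g\in(0,1)$ and all large $v$:

- frozen nodes have $\tilde z_u\le-\varepsilon$;
- open nodes have $g\le\tilde z_u\le1-\varepsilon$;
- saturated nodes have $\tilde z_u\ge1+g$.

Define

$$R(M)=\tilde a_o+\sum_{u\text{ internal}}(\tilde z_u-1)_+ .$$

### A.1 Tokens that do not change

Let $S_u$ be the set of symbols at $u$ that can generate the unmasked tokens below $u$. For internal $u$, let $A_u$ count the rules of its level whose right side lies in $\prod_wS_w$, the product being over its children. Let $K_u$ count those among them whose left side is the true symbol of $u$.

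Condition on the class, all rule indices chosen by the nodes, the rule tables of the other levels, and the table entry used at $u$. This fixes the sets $S_w$. Every other entry of the table is uniform on the remaining $v^s-1$ tuples. The conditional expectations therefore satisfy

$$\mathbb E[A_u-1]\le v^{-\tilde\delta}\prod_w|S_w|,\qquad \mathbb E[K_u-1]\le v^{-1-\tilde\delta}\prod_w|S_w|.$$

Since $|S_u|\le\min(v,A_u)$, Markov's inequality and induction give

$$|S_u|=O_P(v^{\tilde a_u}),\qquad A_u-1=O_P(v^{\tilde z_u}),\qquad K_u-1=O_P(v^{\tilde z_u-1}). \tag{7}$$

Thus, w.h.p., $A_u=1$ at all frozen nodes and $K_u=1$ at all open nodes. In the derivation of $\hat x$, a frozen node then keeps its rule. An open node that keeps its symbol also keeps its rule. Hence no token outside $\Delta(M)$ changes, and the class is kept if $a_o=0$.

### A.2 Counting completions

Let $Z(M)$ be the number of sentences that agree with $x_0$ outside $M$. We show that

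$$Z(M)=O_P(v^{R(M)}),\qquad 1/Z(M)=O_P(v^{-R(M)}). \tag{8}$$

**Upper bound.** Generate a completion by choosing the root uniformly in $S_o$. Then, going down, choose each rule uniformly among those with the current left side and with right side in $\prod_wS_w$. Call the resulting law $Q$, so that $1/Q(x_0)=|S_o|\prod_uK_u$.

Given the rules and the unmasked tokens, $x_0$ is uniform among the completions. Hence $\mathbb E[Z(M)Q(x_0)]=1$, and (7) gives the bound. Conditioning also on the class shows in the same way that the completions with the true class number $O_P(v^{R(M)-\tilde a_o})$.

**Lower bound.** Let $D$ be the set of nodes with $a>0$ whose lowest non-open strict ancestor is saturated or does not exist. Let $U$ consist of all saturated nodes and the open nodes of $D$. Every internal node of $D$ lies in $U$. The non-root nodes of $D$ are exactly the children of nodes of $U$ that have $a>0$.

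For $u\in U$ we have $\tilde a_u+(\tilde z_u-1)_+=\sum_w\tilde a_w-\tilde\delta$. Summing over $U$ gives

$$R(M)=\sum_{w\in D}\tilde a_w-\sum_{u\in U}\tilde a_u-\tilde\delta|U|=|D|-(1+\tilde\delta)|U|.$$

The last step uses that $D\setminus U$ consists of masked leaves and $U\setminus D$ of saturated nodes, all with $\tilde a=1$.

All unmasked tokens lie outside $D$. Given the rules, the symbols outside $D$ are determined from the top down by two lists:

- the symbols of the root and of the children of nodes of $U$, omitting those in $D$;
- the rule index of each internal node outside $U$.

The unmasked tokens therefore take at most $v^{s|U|+1-|D|}m^{I-|U|}$ joint values. The mean of $1/Z(M)$ given the rules equals the number of such values divided by $vm^I$. It is thus at most $v^{-R(M)}$, which proves (8).

### A.3 Tokens that change

If $a_o>0$, the completions with the true class form a fraction $O_P(v^{-g})$ of all completions. So the class changes w.h.p.

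Let $i\in\Delta(M)$, and regard $R$ as a function of real leaf inputs in $[0,1]$. It is nondecreasing in each input. Lowering input $i$ by $g$ lowers $\tilde a$ by $g$ along the open path above $i$. It therefore lowers by $g$ either the term of the saturated ancestor or $\tilde a_o$. Hence $R(M\setminus\{i\})\le R(M)-g$, and (8) gives

$$\mathbb P(\hat x_i=x_{0,i}\mid\text{rules},x_0)=\frac{Z(M\setminus\{i\})}{Z(M)}=O_P(v^{-g}).$$

This proves part 1.

### A.4 Token values carry no further information

If the symbols at one level are distinct, the tuples they produce form a uniform sample without replacement from $[v]^s$. By induction from the root, the tokens of $x_0$ are distinct w.h.p. The same holds for each $\hat x$, which has the same law as $x_0$.

Given the rules and the unmasked tokens, $x_{0,i}$ and $\hat x_i$ are independent draws from one posterior. For $i\in\Delta(M)$ they coincide with vanishing probability, so the largest atom of that posterior tends to zero in probability. The trajectories are independent given the rules, $x_0$ and the masks. Hence, w.h.p., each new token differs from all tokens of $x_0$ and of the other trajectories.

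The pattern of equalities among the observed tokens is thus, w.h.p., that of the ideal experiment. The model is invariant under renaming token symbols. Given this pattern, the masks and $\mathcal T$, the distinct values are therefore a uniform sample without replacement. This proves part 2. ∎

## Appendix B. The Class Transition

We use two elementary properties of (2).

- *Duality.* The variables $1-a_u$ obey the same recursion with $\alpha$ in place of $\delta$.
- *Drainage.* If the ambiguities at one level of a subtree sum to $\Sigma$, those at the next level sum to at most $(\Sigma-\delta)_+$.

### B.1 The two trivial fixed points

By drainage, a node with $a>0$ has at least two descendants with $a>0$ lying $k$ levels below it. Hence

$$p_{\ell+k}\le s^{2k}p_\ell^2,\qquad p_{\ell+1}\le sp_\ell. \tag{9}$$

If $p_\ell<\eta$, it follows that $p_{\ell+n}\le\exp(-2^{\lfloor n/k\rfloor})\le\exp(-\frac12s^{\kappa n})$. By duality the same holds for $\bar p$. This proves (4).

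The sets $\{t:p_\ell<\eta\text{ for some }\ell\}$ and $\{t:\bar p_\ell<\eta\text{ for some }\ell\}$ are open in $[0,1]$ and contain $0$ and $1$ respectively. They are disjoint because $p_\ell+\bar p_\ell\ge1$. So some $t^*\in(0,1)$ belongs to neither.

### B.2 Both extreme values keep positive mass

We prove (5). Put $\theta=\delta/(s-1)$ and $y=a-\theta$. Recursion (2) says that the parent value $y'$ is the sum $Y=y_1+\dots+y_s$ of its children's values, clipped to $[-\theta,1-\theta]$.

**The second moment stays positive.** Let $W=\mathbb Ey_1^2$, $W'=\mathbb Ey'^2$ and $\theta_0=\min(\theta,1-\theta)$. We have $\mathbb EY^2\ge sW$. If clipping occurs, some $|y_i|$ exceeds $\theta_0/s$, and $|Y-y'|\le\sum_{j\ne i}|y_j|$. Therefore

$$Y^2-y'^2\le2s|Y-y'|\le2s^3\theta_0^{-2}\sum_{i\ne j}y_i^2|y_j|.$$

This gives $W'\ge sW-CW^{3/2}$, so $W'\ge W$ whenever $W\le C^{-2}$.

We also always have $W'\ge(W/2)^s$. Indeed, suppose $\mathbb E(y_1)_+^2\ge W/2$, the other sign being symmetric. Then $\mathbb P(y_1>0)\ge W/2$, and $y'\ge y_1$ when all the $y_i$ are positive.

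At level $0$ we have $W\ge\theta_0^2$. The two bounds then give $W\ge w_0$ at every level and for every $t$, with a constant $w_0>0$.

**The positive part stays positive.** Suppose $\mathbb Ey_+\le\epsilon_0\le w_0/2$ at level $j$. Then $\mathbb Ey_-\ge w_0/2$. Replace each $y$ at that level by $-y_-$. The ambiguity $n$ levels higher becomes $(\theta-\sum y_-)_+$, where the sum has $s^n$ independent terms. The replacement changes it by at most $\sum y_+$. By Markov's inequality,

$$p_{j+n+1}\le\frac s\delta\,\mathbb Ea_{j+n}\le\frac s\delta\Big(s^n\epsilon_0+\mathbb P\big(\textstyle\sum y_-<1\big)\Big).$$

Using Chebyshev's inequality, fix $n$ large and then $\epsilon_0$ small so that the right side is below $\eta$. Consequently, if level $j+n+1$ is critical, then $\mathbb Ey_+>\epsilon_0$ at level $j$. In that case $\mathbb P(y\ge\epsilon_0/2)\ge\epsilon_0/2$ there.

**Conclusion.** Fix $n'>n$ with $s^{n'}\epsilon_0/2\ge1$. A node has $a=1$ if all its descendants $n'$ levels below have $y\ge\epsilon_0/2$. This bounds $\mathbb P(a_\ell=1)$ below for critical $\ell\ge n'$. For critical $\ell<n'$, all leaves of the subtree are masked with probability at least $\eta^{s^{n'}}$, since $t=p_0\ge\eta$. Duality gives the bound on $\mathbb P(a_\ell=0)$. ∎

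### B.3 Open paths multiply at critical levels

Let $\zeta_j$ be the sum of $s-1$ independent copies of $a_j$, minus $\delta$, and take the $\zeta_j$ independent. For $b\in(0,1]$ define

$$G_{j,n}(b)=s^n\,\mathbb P\big(b+\zeta_j+\dots+\zeta_i\in(0,1]\text{ for all }j\le i<j+n\big).$$

The probability here is that a node of level $j$ with ambiguity $b$ has its next $n$ ancestors open.

Let $\phi_j(\lambda)=\operatorname{Var}\mathbf 1\{a_j\ge\lambda\}$. This vanishes outside $(0,1]$. If $j$ is critical, it lies in $[c_0^2,1/4]$ on $(0,1]$. We claim that for critical $j$ and $\lambda\in(0,1]$,

$$s\,\mathbb E\,\phi_j(\lambda-\zeta_j)\ge\rho\,\phi_{j+1}(\lambda),\qquad \rho=1+c_0^s/4. \tag{10}$$

Let $f$ be the indicator that $s$ independent copies of $a_j$ sum to at least $\lambda+\delta$. Then $\operatorname{Var}f=\phi_{j+1}(\lambda)$. The left side of (10) is the sum, over coordinates, of the mean variance of $f$ in that coordinate. In the orthogonal decomposition $f=\sum_{J\subseteq[s]}f_J$, this sum equals $\sum_J|J|\,\|f_J\|_2^2$. It is therefore at least $\operatorname{Var}f+\|f-f_{\le1}\|_2^2$, where $f_{\le1}=\sum_{|J|\le1}f_J$ is additive.

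On $\{0,1\}^s$, the function $f$ is a nonconstant threshold function, since $0<\lambda+\delta<s$. On some two-dimensional face it is thus an AND or an OR, whose mixed difference is $\pm1$. An additive function has mixed difference $0$. So $|f-f_{\le1}|\ge1/4$ at a corner of that face. By (5), $\|f-f_{\le1}\|_2^2\ge c_0^s/16$, and (10) follows.

Define $T_j\psi(\lambda)=s\,\mathbf 1_{(0,1]}(\lambda)\,\mathbb E\psi(\lambda-\zeta_j)$. These operators are positive, and (10) reads $T_j\phi_j\ge\rho\phi_{j+1}$. If level $j+n$ is critical, we obtain

$$\int_0^1G_{j,n}(b)\,db=\int T_{j+n-1}\cdots T_j\mathbf 1_{(0,1]}\ \ge\ \rho^n\int\phi_{j+n}\ \ge\ c_0^2\rho^n. \tag{11}$$

### B.4 Proof of Theorem 2

As a function of one real leaf input, $a_n$ is piecewise linear. Its slope is $1$ where the path above that leaf is open, and $0$ elsewhere. Differentiating the product measure gives

$$\frac{d}{dt}\,\mathbb Ea_n=\int_0^1G_{0,n}(b)\,db. \tag{12}$$

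Each $p_j$ is nondecreasing in $t$ and each $\bar p_j$ is nonincreasing. So if level $n$ is critical at $t$, it is critical at every noise level between $t$ and $t^*$. Integrating (12) and using (11) gives $c_0^2\rho^n|t-t^*|\le1$. This proves that $t^*$ is unique, and it gives the upper bound in (3). Monotonicity and (4) give the limits of $p_L$.

For the lower bound, let $\ell=\ell(t)$. By (9), one of $p_{\ell+k}$ and $\bar p_{\ell+k}$ is below $\eta/e$ at $t$, while both are at least $\eta$ at $t^*$. The corresponding event depends on $s^k\xi(t)$ masking variables. Pinsker's inequality gives

$$\frac{\eta^2}{4}\le\frac{s^k\xi(t)\,(t-t^*)^2}{2t^*(1-t^*)}.\qquad∎$$

## Appendix C. Witnesses and the Lowest Levels

All ambiguities lie in $\{0\}\cup\Lambda$. A subtree is *full* if all its tokens are masked and *empty* if none is. Its root then has ambiguity $1$ or $0$ respectively.

### C.1 Steering an open path

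Consider a node of ambiguity $b\in\Lambda$, and give its siblings values in $\{0,1\}$. Exactly one number of ones in $\{0,\dots,s-1\}$ makes the parent open. The parent then has ambiguity $b+\alpha$ modulo $1$. We call this step a *rotation*. Rotations run through $\Lambda$ in a cycle of length $q$.

For $q\ge2$, let $\beta=\lceil\delta\rceil-\delta$, which is the fractional part of $\alpha$. A node has ambiguity $\beta$ if $\lceil\delta\rceil$ of its children have ambiguity $1$ and the others $0$. Start from $b=1-\beta$ at a positive level. Give one sibling the value $\beta$, give $\lfloor\delta\rfloor\le s-2$ siblings the value $1$, and give the rest $0$. The parent is then open with ambiguity $\beta$. This step shortens the two rotations $1-\beta\to1\to\beta$ to one.

These steps form a strongly connected graph on $\Lambda$, with cycles of the coprime lengths $q$ and $q-1$. So there is $n_0$ such that, for each $n\ge n_0$, any value can be steered to any other in exactly $n$ steps, the first being a rotation. For $q=1$, take $n_0=0$. By (5), each prescribed step at a critical level has probability at least $c_0^{2s}$.

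### C.2 Proof of (6)

Since $\zeta_j\in q^{-1}\mathbb Z$, the function $G_{j,n}$ is constant on each interval $((i-1)/q,i/q]$. By (11), its maximum over $\Lambda$ is at least $c_0^2\rho^n$. Steering to a maximizer gives

$$G_{j,n_0+n}(b)\ge c_0^{2sn_0+2}\rho^n\qquad\text{for every }b\in\Lambda,$$

provided level $j+n_0+n$ is critical. Fix $n_1=n_0+n$ such that the right side is at least $2$.

Let $V_j$ be the probability that a node of level $j$ is visible. Take a node $u$ at a critical level $j+n_1$. For each descendant $w$ at level $j$, let $E_w$ be the event that $w$ is visible and its ancestors up to $u$ are open. Each $E_w$ makes $u$ visible. Moreover, $\mathbb P(E_w)\ge2s^{-n_1}V_j$, and $\mathbb P(E_w\cap E_{w'})\le V_j^2$ for $w\ne w'$. Bonferroni's inequality gives

$$V_{j+n_1}\ge\max\{2V_j-s^{2n_1}V_j^2,\ 2s^{-n_1}V_j\}\ge\min\{V_j,\ s^{-3n_1}\}.$$

For critical $j<n_1$, rotations from a masked leaf give $V_j\ge c_0^{1+2sn_1}$. Hence $V_j\ge c$ at every critical level. Steering from level $\ell-n_0$ now gives (6). ∎

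At a critical level $n$, the mean number of witnesses is $tG_{0,n}(1)$. By (12), this is at most $q\,\frac d{dt}\mathbb Ea_n$. The derivative is the covariance of $a_n$ with the number of masked leaves below the node, divided by $t(1-t)$. By Cauchy–Schwarz it is at most $Cs^{n/2}$, as stated in Section 4.1.

### C.3 Recovering the lowest $n_0$ levels

Here $\ell(t)\ge1$, so $t\in[\eta,1-\eta]$. Put $H=n_0+2q+1$, $B=2s^{n_0+2H}$ and $h=\lceil B/\delta\rceil$. We take $L_0\ge\max(h,n_0+2H)$.

**The trajectories determine $\Delta$ on small sets.** The map $\Delta$ is increasing, because every $z_u$ is. Let $|\mu|\le B$. By drainage, all nodes of level $h$ are frozen under the mask $\mu$. Suppose $M$ agrees with $\mu$ on the level-$h$ constituents that meet $\mu$. Then $\Delta(M)\cap\mu=\Delta(\mu)$.

This agreement has probability at least $\eta^{Bs^h}$. For $N\ge C\log d$, a union bound shows that with probability at least $1-1/(2d)$,

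$$\Delta(\mu)=\mu\cap\bigcap_{n:\,M_n\supseteq\mu}\Delta(M_n)\qquad\text{for all }|\mu|\le B.$$

**The test.** Suppose the tree is known up to level $\ell<n_0$. For two nodes $u,w$ of that level, let $\pi$ exchange their subtrees by an isomorphism. Declare them siblings if $\Delta(\pi\mu)=\pi\Delta(\mu)$ for all $|\mu|\le B$.

Siblings pass this test, since $\pi$ is then an automorphism of the tree. It remains to construct a violating mask for non-siblings.

**Detecting a difference in ambiguity.** Suppose two masks give a node $\tau$ the values $a<a'$. We extend both in the same way, using at most $H$ levels above $\tau$.

1. Rotate the larger value, using full and empty siblings, until the level is at least $n_0$ and the value is $1/q$. The smaller value stays strictly smaller, so it is now $0$.
2. Make one sibling visible with ambiguity $\delta+1-\lceil\delta\rceil\in\Lambda$, by steering from a masked leaf. Make $\lceil\delta\rceil-1$ further siblings full and the rest empty. The parent is frozen under the first mask and open under the second.
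3. Use full siblings for the next $q$ levels. Each adds $\alpha\ge1/q$, so the open path reaches a saturated node.

The witness of the sibling in step 2 is released under the second mask only.

**Creating a difference.** Take $u$ full and $w$ empty, so that $\pi$ reverses their roles. If their lowest common ancestor lies above level $\ell+H$, apply the construction with $\tau=w$.

Otherwise, let $\tau$ be that ancestor. Let $u'$ and $w'$ be its children above $u$ and $w$, lying $n\ge1$ levels above them. We choose the rest of the mask below $\tau$ so that $\pi$ changes $a_\tau$.

- *Case $n\alpha\ge1$ and $n\delta\ge1$.* Making the rest of the subtree of $u'$ empty, or full, fixes $a_{u'}$ at $0$, or $1$, under both masks. We can therefore perform rotations from $w$ all the way to $\tau$. They preserve the strict inequality between the two values.
- *Otherwise, if $\alpha\ne\delta$.* Make the rest of the subtree of $u'$ empty and the rest of that of $w'$ full. The two values of $a_{u'}+a_{w'}$ are $1$ and $1+(1-n\delta)_+-(1-n\alpha)_+\ne1$. Here $\min(\alpha,\delta)<1$, so $\delta$ is not an integer. Make $\lfloor\delta\rfloor$ other children of $\tau$ full and the rest empty. One value of $z_\tau$ is then $\beta\in(0,1)$ and the other is different, so $a_\tau$ changes.
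- *Remaining case: $s=2$, $\alpha=\delta=1/2$, $n=1$.* If $\ell\ge1$, give the sibling of $u$ ambiguity $1/2$ and leave the sibling of $w$ empty. The two values of $a_\tau$ are $1/2$ and $0$. If $\ell=0$, the test is violated directly by the set $\mu$ consisting of $u$ and its sibling, since $\Delta(\mu)=\mu$ and $\Delta(\pi\mu)=\emptyset$.

Whenever the detection step is used, the mask has at most $B$ elements and the detecting witness is fixed by $\pi$. So non-siblings always fail the test. ∎

## Appendix D. Reed–Solomon Rules

We prove Proposition 4. Before the tokens are renamed, the derivations form a vector space. The difference $\hat x-x_0$ is independent of $x_0$ and uniform among the sentences that vanish outside $M$.

Ambiguities are now $0$ or $1$. A node is frozen, open or saturated according as more than $\alpha$, exactly $\alpha$, or fewer than $\alpha$ of its children have $a=0$.

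**Unreleased tokens never change.** Consider a derivation whose sentence vanishes outside $M$. By induction upward, the polynomial at each frozen node has more than $\alpha$ zeros, so it vanishes. The polynomial at an open node with symbol $0$ vanishes for the same reason. Hence the sentence vanishes outside $\Delta(M)$.

**Released tokens are uniform.** By interpolation, any symbol at a node with $a=1$ extends to a derivation of its subtree that vanishes outside $M$.

Let $i\in\Delta(M)$. At its lowest saturated ancestor, choose a polynomial that vanishes at $e_0$ and at the children with $a=0$, and equals $1$ at the child leading to $i$. Set all symbols outside that subtree to $0$. If there is no saturated ancestor, start instead from the root symbol $1$. Now extend downward.

At each open node on the path to $i$, the polynomial is nonzero and already has $\alpha$ zeros. So the next symbol on the path is nonzero. Coordinate $i$ is therefore a nonzero linear form on the space of differences, and $\hat x_i$ is uniform given $x_0$ and $M$.

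**Upper bound.** Since $n_0=0$, only the disagreement test is needed. Siblings disagree with probability at most $2/v$, and non-siblings with probability at least $\gamma(1-1/v)$. For $v\ge8/\gamma$, declare two nodes siblings if they disagree in fewer than $\gamma N/2$ trajectories. Hoeffding's inequality and a union bound prove (a).

**Lower bound.** Two tokens of one sentence are independent and uniform, because two evaluations of the polynomial at their lowest common ancestor are. Each released token is uniform given $x_0$ and the other trajectories. So any two among the tokens of $x_0$ and the released tokens coincide with probability $1/v$.

By the renaming argument of Appendix A.4, the experiment is within $2N^2d^2/v$ of the ideal one in total variation. The argument of Section 4.2 then bounds the success probability by

$$\tfrac13+Ns^3\min(p_{L-3},\bar p_{L-3})+2N^2d^2/v.$$

Together with (4), this proves the claim. ∎
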